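# Optimality of Clumping for Single-Row Placement, One Cut at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the placement of a row of $n$ cells with free sites, where the cell order and all other rows are fixed. Kahng, Tucker and Zelikovsky's main theorem says that their Clumping Algorithm minimizes wirelength in this setting. We give a short direct proof, valid for arbitrary convex cell costs. The cost is a sum over cuts, each cut has a best place to split the row, and the algorithm cannot collapse across that place. The same lemma shows that the output is the leftmost optimal placement. For the wirelength of $m$ positively weighted nets whose extreme pins are given, it also shows that a known one-heap procedure computes this very output in $O(n+m\log m)$ time.

## 1 Introduction

The *single-row problem* asks where to leave the white-space in a row of ordered cells so that total wirelength is least. Kahng, Tucker and Zelikovsky [7] solve it with the Clumping Algorithm, a form of the pool-adjacent-violators (PAV) method of isotonic regression [1]. Its running time is studied further in [3].

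Correctness of such algorithms is usually argued in one of three ways.

1. The proof in [7] is an induction on the number of cells. Its essential step, that two conflicting cells abut in an optimal placement, is stated there without proof. The step can be supplied by an exchange argument, which modifies an optimal placement before passing to a contracted instance.
2. Best, Chakravarti and Ubhaya [2] show that PAV ends with the Karush-Kuhn-Tucker conditions satisfied.
3. Jordan, Mühlemann and Ziegel [6], whose work is closest to ours, show that PAV is optimal at every threshold. They treat general orders of pooling, and first establish a property of the interior of the pools [6, Proposition 3.10].

We also work one threshold, or *cut*, at a time. The decomposition and sign conditions of Section 3 are known (see [5] and [6, Section 3.1]). It is also known that an optimal cut does not split a block of the optimal solution [9]. Our simplification is to apply the sign conditions directly to the algorithm's collapse test. This has three consequences.

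- Optimality follows from one lemma about signs of partial sums. There is no induction on instances, no modification of an optimal placement, no dual solution, and no statement about the interior of a clump.
- The lemma identifies the output exactly, even when there are ties.
- For wirelength costs, the fast running time follows from the same lemma, without prefix cost functions or an analysis of list merging. The heap procedure itself is essentially Rote's [10].

Section 2 sets up the problem, and Section 3 splits the cost into cuts. Section 4 proves the main theorem. Section 5 treats running time, and Section 6 closes with an example. No proof below relies on a cited result.

## 2 Notation and Problem Statement

Cells $C_1,\dots,C_n$ of integer widths $w_1,\dots,w_n$ must be placed in this order, without overlap, at integer positions in a row that starts at $0$. The row has $W\ge 0$ more sites than the cells occupy.

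- If the left edge of $C_i$ is at $p_i$, its *offset* is $x_i=p_i-\sum_{j<i}w_j$, the number of free sites to its left.
- A *placement* is therefore an integer vector with $0\le x_1\le\dots\le x_n\le W$.
- A *block* is a nonempty set of consecutive cells. Its cells abut exactly when they share one offset.
- We write $u^+=\max\{u,0\}$.

Consider a net $N$ that meets the row. Let $f_l,f_r$ be the positions of its extreme fixed pins, and $m_l,m_r$ those of its extreme movable pins. Its horizontal span is

$$\max\{f_r,m_r\}-\min\{f_l,m_l\}=(f_r-f_l)+(m_r-f_r)^++(f_l-m_l)^+.$$

Since the order is fixed, the extreme movable pins lie on known cells $C_{L(N)}$ and $C_{R(N)}$. Up to a constant, the span is thus

$$(x_{R(N)}-a_N)^++(b_N-x_{L(N)})^+ \tag{1}$$

for constants $a_N,b_N$. For a net with no fixed pin, this holds with $a_N=0$ and $b_N=W$. Each term of (1) is a convex function of one offset. Hence wirelength minimization, with or without positive net weights, is a case of the following problem.

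**The Single-Row Problem.** Given convex functions $cost_i:\{0,\dots,W\}\to\mathbb R$, find a placement $x$ minimizing $cost(x)=\sum_i cost_i(x_i)$.

## 3 Cost Contribution of a Cut

A *cut* is an integer $t$ with $0\le t<W$. The *slope* of $C_i$ at $t$ is

$$slope_i(t)=cost_i(t+1)-cost_i(t).$$

The slope of a block $B$, written $slope_B(t)$, is the sum of the slopes of its cells. The *minimum interval* $[l(B),r(B)]$ consists of the offsets in $\{0,\dots,W\}$ that minimize $\sum_{C_i\in B}cost_i$. This function is convex, so

$$slope_B(t)<0\iff t<l(B),\qquad\qquad t<r(B)\implies slope_B(t)\le 0. \tag{2}$$

For $j=0,\dots,n$, put $tail_t(j)=\sum_{i>j}slope_i(t)$. In a placement $x$, the cells with offset at most $t$ form a prefix, whose length we call $j_x(t)$. Summing $cost_i(x_i)=cost_i(0)+\sum_{t<x_i}slope_i(t)$ over $i$ gives

$$cost(x)=\sum_{i=1}^n cost_i(0)+\sum_{t=0}^{W-1}tail_t\big(j_x(t)\big). \tag{3}$$

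The *best split* $k=k(t)$ is the largest $j$ that minimizes $tail_t(j)$. The block $C_{j+1},\dots,C_k$ has slope $tail_t(j)-tail_t(k)$, and the block $C_{k+1},\dots,C_j$ has slope $tail_t(k)-tail_t(j)$. Therefore, at the cut $t$,

$$\text{blocks ending at }C_k\text{ have slope}\ge 0,\qquad\text{blocks starting at }C_{k+1}\text{ have slope}<0. \tag{4}$$

## 4 Clumping Algorithm

Here is the algorithm of [7], written in offsets.¹ It keeps a stack of blocks called *clumps*. All cells of a stacked clump $A$ have the same offset $x(A)$.

```
Clumping Algorithm
For i = 1,...,n:
    B ← {C_i}
    While the stack has a top clump A with x(A) > r(B):
        pop A and set B ← A ∪ B                      // collapse
    If the stack is empty, x(B) ← l(B);
    else x(B) ← max{x(A), l(B)} for its top clump A  // place
    Push B
Output the offsets of the cells
```

The placing step makes three facts immediate:

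- Offsets do not decrease from the bottom of the stack to the top, so the output is a placement.
- Every stacked clump lies in its own minimum interval.
- A stacked clump $A$ has $x(A)=l(A)$ unless it shares its offset with the clump below it.

**Lemma 1.** *The output $x$ makes the best split at every cut: $j_x(t)=k(t)$.*

**Proof.** Fix $t$ and let $k=k(t)$. All slopes are taken at $t$.

(a) *A clump $B$ starting at $C_{k+1}$ has $l(B)>t$.* This follows from (4) and (2).

(b) *A stacked clump $A$ ending at $C_k$ has $x(A)\le t$.* Otherwise, let $A'$ be the lowest stacked clump with offset above $t$. The clumps from $A'$ to $A$ lie above $t$ and in their minimum intervals, so by (2) each has slope $\le 0$. The slope of $A'$ is negative, because $l(A')=x(A')>t$. Together these clumps form a block of negative slope ending at $C_k$, contrary to (4).

Any such $A$ and $B$ satisfy $x(A)\le t<l(B)\le r(B)$, so they are never collapsed. In the output, therefore, $C_k$ ends a clump and has offset at most $t$ (if $k>0$), while $C_{k+1}$ starts a clump and has offset above $t$ (if $k<n$). □

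**Theorem 1.** *For convex cell costs, and in particular for wirelength, the output $x$ of the Clumping Algorithm is an optimal placement. Moreover, $x_i\le z_i$ for all $i$ and every optimal placement $z$.*

**Proof.** By Lemma 1, $x$ minimizes every term of (3), so it is optimal. An optimal $z$ must then also minimize every term. Since $k(t)$ is the largest minimizer, $j_z(t)\le j_x(t)$ at every cut, which says that $x_i\le z_i$ for all $i$. □

¹ In offsets, the test $p(C_{i-1})+w(C_{i-1})>r(C_i)$ of [7] reads $x(A)>r(B)$, and the empty stack replaces the dummy cell $C_0$. We take minimum intervals among legal offsets, which keeps the cells within both ends of the row.

## 5 Exploiting the Cuts for Speed

We now return to wirelength. By (1), up to a constant, $cost_i$ is a sum of *rising terms* $\omega(x-c)^+$ and *falling terms* $\omega(c-x)^+$. Each term has a *key* $c$ and a *weight* $\omega>0$, the weight of its net.

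We may assume that all keys lie in $\{0,\dots,W\}$. Moving a key from outside $[0,W]$ to the nearer endpoint changes its term by a constant. At integer offsets, a term with key $c+\theta$, where $c$ is an integer and $0<\theta<1$, equals the sum of two terms with keys $c,\ c+1$ and weights $(1-\theta)\omega,\ \theta\omega$. So $m$ nets give at most $4m$ terms.

Let $\rho_i$ be the total weight of the rising terms of $C_i$. At a cut $t$, a falling term has slope $-\omega$ if $c>t$ and $0$ otherwise. A rising term with the same key and weight has slope larger by $\omega$. Hence

$$slope_i(t)=\rho_i-(\text{total weight of the terms of }C_i\text{ with key}>t). \tag{5}$$

The next procedure is Rote's priority-queue method [10] adapted to these terms. It is also known in programming folklore as the "slope trick", and heaps were used earlier for a closely related scheduling problem [4].

```
Heap Procedure
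Start with an empty max-heap. For i = 1,...,n:
    Insert every term of C_i, with its key and weight
    Remove total weight ρ_i, largest keys first
        // delete exhausted entries; the last may be only reduced
    y_i ← the largest remaining key, or 0 if there is none
Output min{y_i,...,y_n} as the offset of C_i, for each i
```

**Theorem 2.** *Suppose the cost is the wirelength of $m$ positively weighted nets, each given by its extreme fixed and movable pins. Then the Heap Procedure returns the same placement as the Clumping Algorithm, using $O(n+m\log m)$ arithmetic operations and comparisons.*

**Proof.** Fix a cut $t$. Let $h_i$ be the weight in the heap with key above $t$ after pass $i$, with $h_0=0$. Such weight is removed first, so (5) gives Lindley's recursion [8]:

$$h_i=\big(h_{i-1}-slope_i(t)\big)^+ .$$

Since $tail_t(i)=tail_t(i-1)-slope_i(t)$, its solution is

$$h_i=tail_t(i)-\min_{0\le j\le i}tail_t(j).$$

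The last index with $h_i=0$ is therefore $k(t)$. For $i\ge1$, we have $h_i=0$ exactly when $y_i\le t$. Thus $\min\{y_i,\dots,y_n\}\le t$ exactly when $i\le k(t)$. By Lemma 1, the two outputs agree at every cut, so they are equal.

Each of the at most $4m$ terms is inserted once and deleted at most once, at cost $O(\log m)$. Each pass also makes at most one partial reduction, in constant time. One backward scan gives the suffix minima. □

When $n=O(m)$, this is the $O(m\log m)$ bound stated in [7]. In general the additive $n$ is needed to write the output. We obtain the bound for the same placement with a different data structure, and make no claim about the red-black tree implementation of [7].

## 6 An Example and Concluding Remarks

Take $W=3$ and four cells with costs $|x-1|$, $|x-3|$, $|x|$ and $|x-2|$. The Clumping Algorithm collapses $C_2$ with $C_3$ and returns $(1,1,1,2)$. Table 1 shows that this placement makes the best split at each cut. By (3), its cost is $6-2-1+0=3$. The Heap Procedure finds $y=(1,3,1,2)$, whose suffix minima are again $(1,1,1,2)$.

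| cut $t$ | slopes of $C_1,\dots,C_4$ | $tail_t(0),\dots,tail_t(4)$ | $k(t)$ |
|---|---|---|---|
| 0 | −1, −1, 1, −1 | **−2**, −1, 0, −1, 0 | 0 |
| 1 | 1, −1, 1, −1 | 0, −1, 0, **−1**, 0 | 3 |
| 2 | 1, −1, 1, 1 | 2, 1, 2, 1, **0** | 4 |

Table 1: Best splits for a row of four cells.

The lattice of sites is not essential to Theorem 1. For real offsets and continuous convex costs on $[0,W]$, let cuts range over $(0,W)$, read slopes as right derivatives, and replace the sum over $t$ in (3) by an integral. Statements (2) and (4) still hold, and Section 4 is unchanged.
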